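\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\M}{\mathcal{M}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BC}{\mathbb{C}}
\newcommand{\HDM}{\mathcal{H}_{\epsilon,N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assu}{Assumption}[section]
\newtheorem{remark}{Remark}

\title{Sharp Approximation Rates for the Diffusion Maps Kernel\\ on Closed Manifolds at Polynomial Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how accurately the Reproducing Kernel Hilbert Space (RKHS) of the data-driven diffusion maps (DM) kernel represents smooth functions. We consider $N$ independent uniform samples on a closed connected $d$-dimensional manifold and bandwidths $\epsilon=N^{-a}$ with $0<a<2/d$, and we set $m=N\epsilon^{d/2}$. The target is any smooth function that vanishes on no open set, such as a Laplace--Beltrami eigenfunction. We prove that its distance to a ball of fixed radius in the DM RKHS is at least $m^{-5-o(1)}$, with probability tending to one. For large enough radius, the exponent $5$ is exact when $a\ge 2/(d+6)$, while the distances for the normalized Gaussian and continuous DM kernels decay faster than every power of $N$. We also find the exact exponent of the error of noiseless kernel ridge regression with ridge $m^{-u}$, for all such $a$ and all $u>0$. For $u>3$, the DM kernel is polynomially less accurate than the normalized Gaussian kernel. Finally, on real analytic manifolds, we show that with probability tending to one the DM RKHS shares only the zero function with the heat kernel RKHSs.
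\end{abstract}

\section{Introduction}

The accuracy of Kernel Ridge Regression (KRR) depends on how well the target can be approximated by functions of moderate norm in the Reproducing Kernel Hilbert Space (RKHS) of the kernel. In oracle inequalities such as that of \cite{steinwart2009}, this is measured by the approximation error $A_2(\eta)$ at ridge parameter $\eta$. When the kernel is built from data, the RKHS is random, and sampling fluctuations can enter $A_2(\eta)$ even if the labels are exact.

Much is known for deterministic kernels. The Gaussian RKHS consists of entire functions \cite{steinwart2006} and, on a domain with interior, contains no nonzero polynomial \cite{minh2010}. At a fixed bandwidth it approximates targets of finite smoothness slowly \cite{smale2003}, while shrinking bandwidths give polynomial rates, also on manifolds \cite{ye2008}. Inclusions between the RKHSs of translation invariant kernels are characterized in \cite{zhang2011}. For a fixed kernel, the squared bias of KRR is at least of order $\eta^2$, which is called saturation \cite{li2024}.

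Recently, a symmetric kernel derived from the diffusion maps (DM) algorithm \cite{coifman2006} was proposed for regression in \cite{song2025}, with the expectation that its RKHS approximates that of the heat kernel. Building on \cite{dunson2021}, Harlim, Huang and Song \cite{harlim2026} proved that truncated, temporally scaled versions of this kernel converge uniformly to the heat kernel on closed manifolds; see \cite{cheng2026} for related semigroup estimates. They also gave an oracle inequality for KRR with the DM kernel (DMKRR), in which $A_2(\eta)$ is not estimated. Their experiments fit Laplace--Beltrami eigenfunctions from exact labels with very small ridge parameters. This raises the question of whether the DM RKHS contains such functions and, if not, how close it comes. We know of no earlier lower bound for this question on closed manifolds.

In this paper, we answer it for independent uniform samples on a closed connected manifold and bandwidths $\epsilon=N^{-a}$, $0<a<2/d$. The rates are powers of the local sample size $m=N\epsilon^{d/2}$. They hold in probability for every smooth target that vanishes on no open set. First, we show that the approximation error and the squared error of noiseless DMKRR at $\eta=m^{-u}$ are
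\[
m^{-\min\{u,E(u)\}+o(1)}\qquad\text{and}\qquad m^{-\min\{2u,E(u)\}+o(1)},
\]
respectively (Theorems~\ref{thm1} and~\ref{thm3}). The function $E$ is explicit and satisfies
\begin{equation}\label{eq:universal}
E(u)\le\min_{j=2,3,\dots}\Big(j+1+\frac{2u}{j}\Big),
\end{equation}
with equality when $a\ge2/(d+6)$, and for every $a$ on round spheres and products of round circles. For the normalized Gaussian and continuous DM kernels, $E(u)$ is absent from both rates. Second, we deduce that functions of bounded DM norm cannot approximate the target beyond $m^{-5+o(1)}$. Third, on real analytic manifolds, we show that the DM RKHS meets every heat kernel RKHS only in zero, with probability tending to one (Theorem~\ref{thm2}). Thus the limit theorem of \cite{harlim2026} cannot be strengthened to an inclusion of spaces at large finite $N$.

The loss comes from the square root in the DM normalization. It multiplies sampling fluctuations by each other, and their products contain frequencies at which the Gaussian kernel is extremely small. We measure these frequencies through growth in the complex domain. Complex extensions were used to prove spectral convergence of DM on the torus in \cite{wormell2021}. Our lower bound uses Gaussian wave packets, a standard tool of microlocal analysis \cite{martinez2002}.

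Section~\ref{sec2} fixes the setting and defines $E$. Section~\ref{sec3} treats approximation in the DM RKHS, and Section~\ref{sec4} treats DMKRR. Section~\ref{sec5} is a summary. Appendix~\ref{app:A} contains the deterministic kernel expansions, and Appendix~\ref{app:B} the proofs of the remaining lemmas.

\section{Overview of mathematical setting}\label{sec2}

The following assumption is in force throughout.

\begin{assu}\label{assu}
$\M\subset\BR^n$ is a closed connected $C^\infty$ submanifold of dimension $d\ge1$, with normalized volume measure $\mu$. The points $x_1,\dots,x_N$ are i.i.d.\ with law $\mu$. The bandwidth is $\epsilon=N^{-a}$ with fixed $0<a<2/d$. The target $f\in C^\infty(\M)$ is fixed and vanishes identically on no nonempty open set.
\end{assu}

Let $\mu_N$ be the empirical measure, and put
\[
W=\mu_N-\mu,\qquad h=\epsilon^{1/2},\qquad m=Nh^d,\qquad L=\log N,\qquad \eta=m^{-u}\quad(u>0\text{ fixed}).
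\]
The norms of $L^2(\mu)$ and $L^2(\mu_N)$ are $\|\cdot\|$ and $\|\cdot\|_N$. Constants never depend on $N$. We write w.h.p.\ for ``with probability tending to one'', and $Y=m^{-b+o(1)}$ means that $\log Y/\log m\to-b$ in probability. One-sided bounds are read in the same way. An error is \emph{negligible} if it is $O(N^{-A})$ for any prescribed $A$, once the expansions involved are carried to a high enough fixed order. For a complex vector, $z^2=\sum_jz_j^2$. Near $y\in\M$, we write $\M$ as the graph $y+t+\Psi_y(t)$, where $t\in T_y\M$ and $\Psi_y(t)=O(|t|^2)$ is normal to $T_y\M$.

\subsection{RKHSs of the DM and heat kernels}

The normalized Gaussian kernel is $g(x,y)=c_\epsilon e^{-(x-y)^2/4\epsilon}$, where $c_\epsilon\asymp h^{-d}$ is chosen so that $\iint g\,d\mu\,d\mu=1$. Let $\cG$ be its RKHS on $\M$. Every $p\in\cG$ extends to an entire function on $\BC^n$, and the reproducing property gives $\|p\|_{C^s}\le C_sh^{-s-d/2}\|p\|_\cG$. For a signed measure $\chi$ on $\M$, let $G\chi=\int g(\cdot,y)\,d\chi(y)$, and let $Tv=G(v\mu)$.

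\begin{defn}
Put $q=G\mu_N$ and $r=G(\mu_N/q)$. The DM kernel is
\[
k_{\epsilon,N}(x,y)=\phi(x)\,g(x,y)\,\phi(y),\qquad \phi=(qr)^{-1/2}.
\]
The continuous DM (CDM) kernel is defined in the same way from $q_0=G\mu$ and $r_0=G(\mu/q_0)$.
\end{defn}

These are the kernels of \cite{harlim2026}. Indeed, the two normalizing functions used there are $q$ and $r/q$ up to constants, and the constants cancel. By \cite[Lemma 4.1]{harlim2026}, the RKHS of the DM kernel is $\HDM=\phi\,\cG$, with $\|\phi p\|_{\HDM}=\|p\|_\cG$. Approximating $f$ in $\HDM$ therefore amounts to approximating
\[
F=f/\phi=f\sqrt{qr}
\]
in $\cG$. The deterministic counterpart of $F$ is $f_0=f\sqrt{q_0r_0}$.

Let $\Delta\varphi_j=\nu_j\varphi_j$ be the Laplace--Beltrami eigenpairs, with $\nu_j\le0$ and $\varphi_j$ orthonormal in $L^2(\mu)$. The RKHS of the heat kernel at time $t>0$ is
\[
\mathcal H^{\rm heat}_t=\Big\{\sum_j a_j\varphi_j:\ \sum_j e^{-t\nu_j}a_j^2<\infty\Big\}.
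\]
Each nonzero element is an admissible target. To see this, suppose it vanishes on an open set $O$. The harmonic function $\sum_j a_j\cosh(s\sqrt{-\nu_j})\varphi_j$ on $\BR\times\M$ then has zero Cauchy data on $\{0\}\times O$, so it is zero by unique continuation \cite{aronszajn1957}.

\subsection{The rate exponent}

The operator $T$ has an asymptotic expansion $I+\epsilon D_1+\epsilon^2D_2+\cdots$ with differential operators $D_i$. It holds in $C^\infty(\M)$, uniformly on bounded subsets of $C^\infty(\M)$ (Appendix~\ref{app:A}). In particular,
\[
q_0\sim1+\epsilon\omega_1+\epsilon^2\omega_2+\cdots,\qquad \int\omega_i\,d\mu=0.
\]
Let $\iota\ge1$ be the least index with $\omega_\iota\not\equiv0$, and let $\iota=\infty$ if there is none. If $\iota<\infty$, then $\nabla\omega_\iota\not\equiv0$ because $\M$ is connected.

\begin{defn}
Let $\gamma=(2\iota+1)a/(2-ad)\in(0,\infty]$, so that $h^{2\iota+1}=m^{-\gamma}$. For $w\in\{\frac32,2,\frac52,3,\dots\}$, let
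\[
b_w=\begin{cases}w+\min\{1,4\gamma\},& w\text{ an integer},\\ w+\frac12+2\gamma,&\text{otherwise}.\end{cases}
\]
Define
\[
E(u)=\min_w\Big(b_w+\frac{2u}{w}\Big),\qquad u_*=\min_{w>2}\frac{w\,b_w}{w-2}.
\]
\end{defn}

The function $E$ is continuous and piecewise linear. It satisfies \eqref{eq:universal} and
\begin{equation}\label{eq:sqrt}
2\sqrt{2u}\le E(u)\le2\sqrt{2u}+3 .
\end{equation}
We have $E(u)>u$ for $u<u_*$ and $E(u)<u$ for $u>u_*$. Moreover $8<u_*\le10$, since $w^2/(w-2)\ge8$ and $b_4\le5$.

If $\gamma\ge1/2$, a half-integer $w$ gives a larger value than the integer $w+\frac12$. Then \eqref{eq:universal} is an equality and $u_*=10$. This happens on every $\M$ when $a\ge2/(d+6)$, that is, at or below the bandwidth selected by the pointwise error analysis of \cite{singer2006}. It happens for every $a$ when $q_0$ is constant, as on round spheres and products of round circles.

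\section{Approximation in the DM RKHS under uniformly sampled data}\label{sec3}

For an RKHS $\mathcal H$, define
\[
A_2(\eta)=\inf_{v\in\mathcal H}\big(\|f-v\|^2+\eta\|v\|_{\mathcal H}^2\big),\qquad
D(R)=\inf\big\{\|f-v\|:\ \|v\|_{\mathcal H}\le R\big\}.
\]
For comparison, if $f\in\mathcal H^{\rm heat}_t$ and $R>\|f\|$, then $D(R)=0$ for $\mathcal H=\mathcal H^{\rm heat}_\epsilon$ and all small $\epsilon$. This section has two main results.

\begin{theo}\label{thm1}
Let Assumption~\ref{assu} hold. Fix $u>0$ and $R>\|f\|$, and let $\eta=m^{-u}$. For the DM kernel,
\[
A_2(\eta)=m^{-\min\{u,E(u)\}+o(1)},\qquad D(R)=m^{-u_*/2+o(1)}.
\]
In particular $D(R)\ge m^{-5-o(1)}$, and the exponent $5$ is exact if $\gamma\ge1/2$. For the kernel $g$ and for the CDM kernel, $A_2(\eta)\asymp\eta$ and $D(R)=O(N^{-A})$ for every $A$.
\end{theo}

\begin{theo}\label{thm2}
Let $\M$, the sample and $\epsilon$ be as in Assumption~\ref{assu}, and let $\M$ be real analytic. Then w.h.p.
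\[
\HDM\cap\mathcal H^{\rm heat}_t=\{0\}\qquad\text{for all }t>0 .
\]
On the same event, $\HDM$ meets the Gaussian RKHS of every bandwidth only in zero.
\end{theo}

\begin{remark}
In \cite{steinwart2009}, learning rates are derived from the oracle inequality under the hypothesis that $A_2(\eta)\le C\eta^\vartheta$ for all $\eta$. By \eqref{eq:sqrt} and Theorem~\ref{thm1}, this hypothesis fails w.h.p.\ for the DM kernel for each fixed $\vartheta>0$, even if $C$ is allowed to be a fixed power of $N$.
\end{remark}

\begin{remark}
The truncated, temporally scaled kernels of \cite[Theorem 3.1]{harlim2026} are obtained by keeping $K$ eigenpairs of the DM matrix and raising the eigenvalues, which lie in $(0,1]$, to the power $t/\epsilon$. For $t\ge\epsilon$, their RKHSs are subspaces of $\HDM$ with norms at least as large. Theorem~\ref{thm2} and the lower bounds of Theorem~\ref{thm1} thus apply to them for every $K$. We do not claim sharpness for these subspaces.
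\end{remark}

We expand $F$ in Section~\ref{sec31} and bound its high-frequency part from above and below in Sections~\ref{sec32} and~\ref{sec33}. The theorems are proved in Sections~\ref{sec34} and~\ref{sec35}.

\subsection{Expansion of the normalization factor}\label{sec31}

Put $\delta=GW/q_0$, so that $q=q_0(1+\delta)$ and $1/q=(1-\delta)/q_0+\delta^2/q$. Substituting this in $r=G((\mu+W)/q)$ gives the exact identity $r=r_0(1+\delta-\rho)$, where $\rho=\rho_0+\rho_1+\rho_2$ and
\[
\rho_0=\delta-\frac{G(W/q_0)}{r_0},\qquad
\rho_1=\frac{T(\delta/q_0)}{r_0},\qquad
\rho_2=\frac{G(\delta W/q_0)-G(\delta^2\mu_N/q)}{r_0}.
\]
The functions $\delta,\rho_0,\rho_1$ are linear in $W$. Their kernels are computed in Appendix~\ref{app:A}, with the following result.

\begin{lem}\label{lem:kernel}
Each $V\in\{\delta,\rho_0,\rho_1\}$ differs on $\M$ by a deterministically negligible amount from an entire function
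\begin{equation}\label{eq:ext}
\tilde V(z)=\theta h^{-d}\int e^{-w(z-y)^2/4\epsilon}\,P_y\Big(\frac{z-y}{h}\Big)\,dW(y).
\end{equation}
Here $P_y$ is a deterministic polynomial of bounded degree, whose coefficients differ from those of $P^0_y$ by $O(h)$ uniformly in $y$. With constants $c,c'>0$,
\[
\begin{array}{c|ccc}
V&\theta&w&P^0_y(t)\\ \hline
\delta&1&1&c\\
\rho_0&m^{-\gamma}&1&-c\,\nabla\omega_\iota(y)\cdot t\\
\rho_1&1&1/2&c'
\end{array}
\]
If $\iota=\infty$, then $\rho_0$ is negligible and is omitted in what follows.
\end{lem}

The next definition records both the size of a fluctuation and its growth in imaginary directions.

\begin{defn}
Let $b,w\ge0$. A random function $V$ on $\M$ has \emph{type $(b,w)$} if, for all $\tau,A>0$, w.h.p.\ there is an entire function $\tilde V$ such that
\[
\sup_\M|V-\tilde V|\le N^{-A},\qquad |\tilde V(z)|\le m^{-b/2+\tau}e^{(w+\tau)|\im z|^2/4\epsilon}\quad(z\in\BC^n).
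\]
\end{defn}

Types add under multiplication.

\begin{lem}\label{lem:types}
A deterministic family bounded in $C^\infty(\M)$ has type $(0,0)$. The functions $\delta,\rho_0,\rho_1,\rho_2$ have types
\[
(1,1),\qquad(1+2\gamma,1),\qquad(1,\tfrac12),\qquad(2,1),
\]
respectively, and \eqref{eq:ext} can be used as the extension for the first three. Also, w.h.p.\ $G\mu_N\le C$ on $\BR^n$.
\end{lem}

The proof is in Appendix~\ref{app:types}. It follows that w.h.p.
\begin{equation}\label{eq:basic}
|\delta|+|\rho|\le m^{-1/3}\ \text{ and }\ \tfrac12\le q,r,\phi\le2\ \text{ on }\M,\qquad |q(z)|+|r(z)|\le Ce^{|\im z|^2/4\epsilon}\ \text{ on }\BC^n.
\end{equation}
We call the following monomials \emph{principal}:
\[
\rho_1^2\delta^{w-1}\ \text{ and }\ \rho_0^2\delta^{w-2}\quad(w=2,3,\dots),\qquad \rho_0\rho_1\delta^{w-3/2}\quad(w=\tfrac32,\tfrac52,\dots).
\]
Their types are $(w+1,w)$, $(w+4\gamma,w)$ and $(w+\frac12+2\gamma,w)$. Thus $E(u)$ is the least value of $b+2u/w$ among the principal monomials.

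\begin{prop}\label{prop:exp}
W.h.p., up to a uniformly negligible error, $F-f_0$ equals $f_0$ times a fixed polynomial in $\delta,\rho_0,\rho_1,\rho_2$ of arbitrarily high degree. Every principal monomial up to that degree has a nonzero coefficient. Every monomial that occurs has a type $(b,w)$ with $b\ge1$. If it is not principal, then either $w\le1$, or $b+2u/w>E(u)$ for all $u>0$.
\end{prop}

\begin{proof}
The binomial series gives
\[
\frac F{f_0}=(1+\delta)\sqrt{1-\frac{\rho}{1+\delta}}
=1+\delta-\frac\rho2-\frac{\rho^2}{8}\sum_{j\ge0}(-\delta)^j+\sum_{i\ge3,\,j\ge0}a_{ij}\rho^i\delta^j
\]
with numerical coefficients $a_{ij}$. By \eqref{eq:basic}, truncation at total degree $J$ costs $O(m^{-J/3})$. Substitute $\rho=\rho_0+\rho_1+\rho_2$. The linear terms and $\rho_1^2$ have $w\le1$.

Any other monomial that is not principal has at least three factors $\rho_i$, or has two and contains $\rho_2$. Replace all but two of its factors $\rho_i$ by $\delta$, and then replace each remaining $\rho_2$ by $\rho_1\delta$. Each replacement either lowers $b$ and keeps $w$, or raises $w$ and keeps $b$. The result is a principal monomial with a strictly smaller value of $b+2u/w$.
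\end{proof}

\subsection{Upper bound on the high-frequency part}\label{sec32}

Let $\Gamma_\kappa$ be the probability density on $\BR^n$ proportional to $e^{-\kappa|x|^2/4\epsilon}$. Its Fourier transform is $e^{-\epsilon|\xi|^2/\kappa}$.

\begin{prop}\label{prop:upper}
For $\kappa\in\{1,2\}$, let $\mathcal X_\kappa$ be the set of signed measures $\chi$ on $\M$ with total variation at most one and $\|\Gamma_\kappa*\chi\|_{L^1(\BR^n)}\le L^n\eta^{1/\kappa}$. Put $[V]_\kappa=\sup_{\chi\in\mathcal X_\kappa}|\int V\,d\chi|$. If $V$ has type $(b,w)$, then
\[
[V]_\kappa^2\le m^{-b-2u/\max\{w,\kappa\}+o(1)}.
\]
Consequently, $[f_0]_\kappa^2\le m^{-2u/\kappa+o(1)}$ and $[F-f_0]_\kappa^2\le m^{-\min\{1+2u/\kappa,\,E(u)\}+o(1)}$.
\end{prop}

\begin{proof}
Fix $\tau>0$, put $w'=w+\tau$, and replace $V$ by $\tilde V$. Choose $\psi,\psi'\in C_c^\infty(\BR^n)$ with $\sum_{l\in\mathbb Z^n}\psi(\cdot-l)=1$ and $\psi'=1$ on the support of $\psi$. Let $V_l$ and $\chi_l$ be the images of $\tilde V$ and $\chi$ under the Fourier multipliers $\psi(h\xi-l)$ and $\psi'(-h\xi-l)$.

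For $y=-2hl/w'$, the function $V_l$ is also the image of $\tilde V(\cdot+iy)$ under the multiplier $\psi(h\xi-l)e^{y\cdot\xi}$. The convolution kernel of this multiplier has $L^1$ norm at most $Ce^{-2|l|^2/w'+C|l|}$, and $|\tilde V(\cdot+iy)|\le m^{-b/2+\tau}e^{|l|^2/w'}$. Hence
\[
\|V_l\|_\infty\le Cm^{-b/2+\tau}e^{-|l|^2/w'+C|l|}.
\]
Similarly, $\chi_l$ is the image of $\Gamma_\kappa*\chi$ under $\psi'(-h\xi-l)e^{|h\xi|^2/\kappa}$, so
\[
\|\chi_l\|_{L^1}\le C\min\big\{1,\ L^n\eta^{1/\kappa}e^{|l|^2/\kappa+C|l|}\big\}.
\]
Use $\min\{1,x\}\le x^\vartheta$ with $\vartheta=\min\{1,\kappa/(w'+\tau)\}$. Since $\vartheta/\kappa<1/w'$, the sum over $l$ converges and
\[
\Big|\int\tilde V\,d\chi\Big|=\Big|\sum_l\int V_l\chi_l\,dx\Big|\le CL^nm^{-b/2+\tau}\eta^{\vartheta/\kappa}.
\]
As $\tau$ is arbitrary, the first claim follows. The others follow from Lemma~\ref{lem:types} and Proposition~\ref{prop:exp}.
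\end{proof}

\subsection{Lower bound on the high-frequency part}\label{sec33}

By Assumption~\ref{assu}, there is a nonempty open set $U\subset\M$ on which $|f|$ and, if $\iota<\infty$, $|\nabla\omega_\iota|$ are bounded away from zero. For $x_0\in U$, identify $T_{x_0}\M$ with $\BR^d$ so that the first basis vector $e_1$ points along $\nabla\omega_\iota(x_0)$ (arbitrarily if $\iota=\infty$). Put
\[
y(t)=x_0+ht+\Psi_{x_0}(ht),\qquad X(t)=x_0+ht+\tilde\Psi(ht),
\]
where $\tilde\Psi$ is a Taylor polynomial of $\Psi_{x_0}$ of high fixed degree. If $\M$ is analytic, we may take $\tilde\Psi=\Psi_{x_0}$. The map $X$ is holomorphic, and $X(t)-y(t)$ is negligible on $[-L,L]^d$.

\begin{lem}\label{lem:clt}
Let $\beta\asymp\sqrt L$, and let $x_0\in U$, possibly depending on $N$. For $w\in\{1,\frac12\}$, define
\[
Z_w(t)=m^{1/2}h^{-d}\int_{s\in[-2L,2L]^d}e^{-w(t-s)^2/4-iw\beta s_1/2}\,dW(y(s)).
\]
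Let $V\in\{\delta,\rho_0,\rho_1\}$, with type $(b,w)$ as in Lemma~\ref{lem:types}. For $\re t\in[-L,L]^d$ and $|\im t|\le1$,
\begin{equation}\label{eq:clt}
\tilde V\big(X(t-i\beta e_1)\big)=c_V\,m^{-b/2}e^{w\beta^2/4+iw\beta t_1/2}\big(Z_w(t)+o(1)\big),
\end{equation}
where $c_\delta=c$, $c_{\rho_1}=c'$ and $c_{\rho_0}=ic\beta|\nabla\omega_\iota(x_0)|$. Uniformly in such $t$, all moments of the error $o(1)$ tend to zero, and all moments of $Z_w(t)$ and $\nabla Z_w(t)$ are bounded. On $\BR^d$, the finite-dimensional distributions of $(Z_1,Z_{1/2})$ converge to those of two independent circular complex Gaussian fields with covariances $C_we^{-w|t-t'|^2/8}$, where $C_w>0$.
\end{lem}

The proof is in Appendix~\ref{app:clt}. We use it to build a test function that is almost annihilated by $T$ but correlates with $F$.

\begin{prop}\label{prop:lower}
Suppose that $E(u)<2u$, and let $\tau>0$. W.h.p.\ there is a real function $\chi$ on $\M$ with
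\[
\|\chi\|_\infty\le1,\qquad\|T\chi\|_\infty\le\eta,\qquad\int F\chi\,d\mu\ge m^{-E(u)/2-\tau}.
\]
\end{prop}

\begin{proof}
Choose $u'>u$ such that $E(u')<\min\{2u',E(u)+\tau\}$ and the minimum defining $E(u')$ is attained at a single value $w_*$. Fix a small $\alpha>0$ with $(1+\alpha)u<u'$. Put $\xi=\sqrt{u'\log m}$, and for $x_0\in U$ define
\[
\Lambda_{x_0}(V)=\int_{[-L,L]^d}V(y(t))\,e^{-i\xi t_1-\alpha|t|^2/4}\,dt .
\]

\emph{Step 1: a contour shift.} Let $V$ have type $(b,w)$. Replace $V(y(t))$ by $\tilde V(X(t))$, which has negligible cost by Cauchy's estimate for $\nabla\tilde V$. Then shift $t$ to $t-i\beta e_1$ with $\beta=2\xi/(w+\alpha)$. The boundary terms are $N^{O(1)}e^{-\alpha L^2/4}$. Thus, up to a negligible error,
\begin{equation}\label{eq:shift}
\Lambda_{x_0}(V)=m^{-u'/(w+\alpha)}\int_{[-L,L]^d}\tilde V\big(X(t-i\beta e_1)\big)\,e^{-w\beta^2/4-iw\beta t_1/2}\,e^{-\alpha|t|^2/4}\,dt .
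\end{equation}
On the new contour, $|\im X|^2/\epsilon=\beta^2+o(1)$. Therefore
\begin{equation}\label{eq:packet}
\sup_{x_0\in U}|\Lambda_{x_0}(V)|\le m^{-b/2-u'/(w+\alpha)+o(1)}.
\end{equation}
The same shift with $w=1$ gives, uniformly in $x_0\in U$ and $x\in\M$,
\begin{equation}\label{eq:gpacket}
|\Lambda_{x_0}(h^dg(\cdot,x))|\le Cm^{-u'/(1+\alpha)}=o(\eta).
\end{equation}

\emph{Step 2: the leading term.} Put $\sigma=m^{-b_{w_*}/2-u'/(w_*+\alpha)}$, so that $\sigma\ge m^{-E(u')/2}$. Truncate the expansion of Proposition~\ref{prop:exp} with error at most $m^{-E(u')}$. If $\alpha$ is small enough, \eqref{eq:packet} shows that $f_0$ and all terms of the expansion contribute polynomially less than $\sigma$ to $\Lambda_{x_0}(F)$, except for the principal monomials of type $(b_{w_*},w_*)$.

Let $V=\rho_0^k\rho_1^{2-k}\delta^j$ be such a monomial. In \eqref{eq:shift}, use the extensions \eqref{eq:ext} for its factors. For $f_0(y(t))$, use a Taylor polynomial, which equals $f(x_0)+o(1)$ on the contour. The exponential factors in \eqref{eq:clt} cancel those in \eqref{eq:shift}, and we obtain
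\[
\Lambda_{x_0}(f_0V)=K\beta^k\sigma\,(Y_N+o(1)),\qquad Y_N=\int_{[-L,L]^d}Z_1^{j+k}Z_{1/2}^{2-k}\,e^{-\alpha|t|^2/4}\,dt .
\]
Here $K$ is deterministic, $|K|\asymp1$, and the error tends to zero in probability.

By the moment bounds of Lemma~\ref{lem:clt}, finite Riemann sums approximate $Y_N$ in mean square, uniformly for large $N$. Hence $Y_N$ converges in law to the corresponding integral $Y$ of the limiting Gaussian fields. Their covariances are positive, so Wick's formula gives $\mathbb E|Y|^2>0$. The Carbery--Wright inequality \cite{carbery2001} states that a nonzero real polynomial $P$ of degree $\ell$ in independent standard Gaussians satisfies $\mathbb P\big(|P|\le\lambda(\mathbb EP^2)^{1/2}\big)\le C\ell\lambda^{1/\ell}$. Apply it to the real or imaginary parts of the Riemann sums and pass to the limit. This gives $\mathbb P(Y=0)=0$.

There is only one such monomial $V$, unless $4\gamma=1$ and $w_*$ is an integer. In that case there are two, with $k=0$ and $k=2$, and the second dominates in probability because $\beta\to\infty$. The argument applies to every sequence of centers $x_0$, so
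\begin{equation}\label{eq:good}
\inf_{x_0\in U}\mathbb P\big(|\Lambda_{x_0}(F)|\ge\sigma/L\big)\to1 .
\end{equation}

\emph{Step 3: summing the packets.} Define $\chi_{x_0}$ by $\int V\chi_{x_0}\,d\mu=h^d\Lambda_{x_0}(V)$. This function is bounded by a constant and supported within distance $ChL$ of $x_0$. Choose a deterministic $hL^2$-separated set of centers in $U$, of cardinality $\asymp(hL^2)^{-d}$. By \eqref{eq:good} and Markov's inequality, w.h.p.\ at least half of them satisfy $|\Lambda_{x_0}(F)|\ge\sigma/L$.

Let $\chi=\re\sum_{x_0}\zeta_{x_0}\chi_{x_0}$, where $|\zeta_{x_0}|=1$ and $\zeta_{x_0}\Lambda_{x_0}(F)\ge0$. The supports are disjoint, so $\|\chi\|_\infty\le C$. At each point of $\M$, all but at most one of the functions $T\chi_{x_0}$ are negligible, so \eqref{eq:gpacket} gives $\|T\chi\|_\infty=o(\eta)$. Finally, $\int F\chi\,d\mu\ge C^{-1}L^{-2d-1}\sigma$. Dividing $\chi$ by a constant completes the proof.
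\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}\label{sec34}

For $V\in L^2(\mu)$, let
\[
\mathcal A(V)=\inf_{p\in\cG}\big(\|V-p\|^2+\eta\|p\|_\cG^2\big)
=\sup\big\{\langle V,\chi\rangle^2:\ \|\chi\|^2+\eta^{-1}\langle\chi,T\chi\rangle\le1\big\}.
\]
Both expressions equal $\eta\langle V,(T+\eta)^{-1}V\rangle$. By \eqref{eq:basic}, w.h.p.\ the DM kernel has $A_2(\eta)\asymp\mathcal A(F)$.

Since $\Gamma_1=\Gamma_2*\Gamma_2$, we have $\langle\chi,T\chi\rangle\asymp h^{n-d}\|\Gamma_2*(\chi\mu)\|^2_{L^2(\BR^n)}$. Apply the Cauchy--Schwarz inequality on the $hL$-neighborhood of $\M$, which has volume $O((hL)^{n-d})$. The contribution from outside it is negligible. This shows that $\chi\mu\in\mathcal X_2$ for every $\chi$ in the supremum. Thus $\mathcal A(V)\le[V]_2^2$, and Proposition~\ref{prop:upper} gives the upper bound on $A_2(\eta)$.

For the lower bound, note that $\|p\|\le C\|p\|_\cG$ because $\|T\|\le\|q_0\|_\infty$. Since $\|F\|\ge\|f\|/2$, this gives $\mathcal A(F)\ge\eta/C$. If $E(u)<u$, take $\chi$ from Proposition~\ref{prop:lower}. For every $p\in\cG$,
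\[
m^{-E(u)/2-\tau}\le\|F-p\|+\|p\|_\cG\langle\chi,T\chi\rangle^{1/2}\le\|F-p\|+\eta^{1/2}\|p\|_\cG .
\]
This proves the formula for $A_2(\eta)$.

Next let $v=\sum_{i<J}(I-T)^if_0$. The expansion of $T$ gives $f_0-Tv=(I-T)^Jf_0=O(\epsilon^J)$ and $\|Tv\|^2_\cG=\langle v,Tv\rangle\to\|f\|^2$. Together with $\mathcal A(f_0)\ge\eta/C$, this proves the claims for the CDM kernel. The same argument with $f$ in place of $f_0$ proves them for $g$.

It remains to find $D(R)$ for the DM kernel. If $u<u_*$, Proposition~\ref{prop:upper} gives $\mathcal A(F-f_0)=o(\eta)$ w.h.p. So there is $p$ with $\|p\|_\cG=o(1)$ and $\|F-f_0-p\|\le\eta^{1/2}$. The function $\phi\,(Tv+p)$ then shows that $D(R)\le Cm^{-u/2}$. If $u>u_*$, then
\[
D(R)^2\ge A_2(\eta)-\eta R^2\ge m^{-E(u)-o(1)}.
\]
Let $u$ tend to $u_*$ from both sides and use $E(u_*)=u_*$. \qed

\subsection{Proof of Theorem~\ref{thm2}}\label{sec35}

Fix $x_0\in U$, taking $f=1$ in the definition of $U$, and use $\tilde\Psi=\Psi_{x_0}$. We first show that w.h.p.\ $s\mapsto(qr)(X(se_1))$ has a simple zero with $|s|\le2\sqrt{\log m}$.

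Let $\tilde q_0,\tilde r_0$ be Taylor polynomials in $s$ of $q_0,r_0$ along this curve. They equal $1+o(1)$ for $|s|\le3\sqrt{\log m}$. Put $\tilde\rho=\tilde\rho_0+\tilde\rho_1+\tilde\rho_2$. Along the curve, the holomorphic functions
\begin{equation}\label{eq:diff}
q-\tilde q_0(1+\tilde\delta),\qquad r-\tilde r_0(1+\tilde\delta-\tilde\rho)
\end{equation}
are w.h.p.\ negligible on the real diameter of this disc. On the whole disc they are at most $m^6$, by \eqref{eq:basic} and Lemma~\ref{lem:types}. The two-constants theorem on each half-disc shows that they are negligible for $|s|\le2\sqrt{\log m}$.

Take $\beta=\sqrt{2\log m}$, so that $e^{\beta^2/4}=m^{1/2}$. Put $s=-i\beta+\zeta/\beta$ with $|\zeta|\le K$, where $K$ is fixed. Lemma~\ref{lem:clt} gives
\[
\tilde\delta=ce^{i\zeta/2}(Z_1(0)+o(1)),\qquad
\tilde\rho_0=c_{\rho_0}m^{-\gamma}e^{i\zeta/2}(Z_1(0)+o(1)),
\]
\[
\tilde\rho_1=c'm^{-1/4}e^{i\zeta/4}(Z_{1/2}(0)+o(1)).
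\]
The errors are holomorphic in $\zeta$. By the mean value property on a larger disc, they tend to zero in probability uniformly for $|\zeta|\le K$. Lemma~\ref{lem:types} gives $|\tilde\rho_2|\le m^{-2/5}$ w.h.p. The variables $Z_1(0)$ and $Z_{1/2}(0)$ have nondegenerate Gaussian limits, and $\beta m^{-\gamma}/m^{-1/4}$ tends to $0$ or to $\infty$. Hence w.h.p.\ $|\tilde\rho|\ge m^{-1/3}$ for all $|\zeta|\le K$.

We also have $q=1+cZ_1(0)e^{i\zeta/2}+o(1)$. The leading expression equals $1-e^{i(\zeta-\zeta_0)/2}$ for some $\zeta_0$ with $|\zeta_0|\le2\pi+2\big|\log|cZ_1(0)|\big|$. If $|\zeta_0|<K-1$, Rouch\'e's theorem gives exactly one zero of $q$, counted with multiplicity, in $|\zeta-\zeta_0|<1$. At this zero, the smallness of \eqref{eq:diff} gives $|r|\ge m^{-1/3}/2$. Since $\zeta_0$ is bounded in probability and $K$ is arbitrary, the claim follows.

Therefore, w.h.p., $qr$ vanishes to order exactly one along a smooth piece of complex hypersurface in the complexified chart, at distance $o(1)$ from $x_0$. On a closed analytic Riemannian manifold, all eigenfunctions extend to a fixed complex neighborhood, where $|\varphi_j|\le Ce^{C\sqrt{-\nu_j}}$ \cite[Section 7]{donnelly1988}. So every element of every $\mathcal H^{\rm heat}_t$ is holomorphic on that neighborhood, as is every element of every Gaussian RKHS. Suppose that such a function $v\ne0$ equals $\phi p$ with $p\in\cG$. Then $v^2qr=p^2$ on $\M$, and hence in the complexified chart. Along the hypersurface, the left side vanishes to odd order and the right side to even order. This is a contradiction. \qed

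\section{Kernel ridge regression analysis}\label{sec4}

In this section, we study the estimator computed from exact labels,
\[
f_\eta=\arg\min_{v\in\mathcal H}\ \|f-v\|_N^2+\eta\|v\|^2_{\mathcal H}.
\]
For the DM kernel, the same sample defines the kernel and the loss. The kernel $g$ is the natural comparison at equal $\eta$, since the Gram matrices of both kernels, divided by $N$, have largest eigenvalue $1+o(1)$.

We need two lemmas, proved in Appendices~\ref{app:sampling} and~\ref{app:tube}. The first is a sampling inequality of a standard kind (compare \cite{fuselier2012}). The second says that if $G\chi$ is small on $\M$, then it is small in the ambient space.

\begin{lem}\label{lem:sampling}
Let $\ell=hm^{-1/(4d)}$ and fix an integer $s>d$. W.h.p., every $v\in C^s(\M)$ satisfies
\[
\|v\|\le2\|v\|_N+\ell^s\|v\|_{C^s},\qquad\|v\|_N\le2\|v\|+\ell^s\|v\|_{C^s}.
\]
\end{lem}

\begin{lem}\label{lem:tube}
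Fix $A>0$. For large $N$, every signed measure $\chi$ on $\M$ of total variation at most one satisfies
\[
\|\Gamma_1*\chi\|_{L^1(\BR^n)}\le C\|G\chi\|_{L^1(\mu)}+N^{-A}.
\]
\end{lem}

The main result of this section is the following.

\begin{theo}\label{thm3}
Let Assumption~\ref{assu} hold, let the labels be exact, and let $\eta=m^{-u}$ with fixed $u>0$. For the DM kernel,
\[
\|f_\eta-f\|^2=m^{-\min\{2u,E(u)\}+o(1)}.
\]
For the kernel $g$ and for the CDM kernel, $\|f_\eta-f\|^2=m^{-2u+o(1)}$.
\end{theo}

\begin{proof}
Write $f_\eta=\phi\hat F$ and $S=F-\hat F$. By \eqref{eq:basic}, $\|f_\eta-f\|\asymp\|S\|$ w.h.p. Define
\[
B(p,p')=\int\phi^2pp'\,d\mu_N+\eta\langle p,p'\rangle_\cG .
\]
Then $B(\hat F,p')=\int\phi^2Fp'\,d\mu_N$ for all $p'\in\cG$. Lemma~\ref{lem:sampling} with large $s$, together with $\|p\|_{C^s}\le C_sh^{-s-d/2}\|p\|_\cG$, gives w.h.p.\ $\|p\|^2\le CB(p,p)$ for all $p\in\cG$.

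\emph{Upper bound.} We use a duality argument of Aubin--Nitsche type. Given $\chi_0$ with $\|\chi_0\|=1$, let $p\in\cG$ solve $B(p,p')=\int\chi_0p'\,d\mu$ for all $p'\in\cG$. Taking $p'=p$ shows that $\|p\|+\|p\|_N\le C$. So the measure $\chi=\chi_0\mu-\phi^2p\,\mu_N$ has total variation at most $C$. Taking $p'=g(x,\cdot)$ and then $p'=\hat F$ gives
\[
G\chi=\eta p\ \text{ on }\M,\qquad\int F\,d\chi=\int F\chi_0\,d\mu-B(\hat F,p)=\int S\chi_0\,d\mu .
\]
By Lemma~\ref{lem:tube}, $\chi/C\in\mathcal X_1$. Hence $\|S\|\le C[F]_1$, and Proposition~\ref{prop:upper} gives the upper bound.

\emph{Lower bound.} By \eqref{eq:basic} and Cauchy's estimates, $\|F\|_{C^s}\le C_sh^{-s}$. Also $\|\hat F\|_\cG\le C\eta^{-1/2}$. Lemma~\ref{lem:sampling} with large $s$ thus gives $\|S\|_N\le2\|S\|+N^{-A}$ for any fixed $A$, so it is enough to bound $\|S\|_N$ from below. The equation for $\hat F$, with $p'=g(x,\cdot)$, reads
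\begin{equation}\label{eq:normal}
\eta\hat F=G(\phi^2S\,\mu_N).
\end{equation}
It follows that $\eta\|\hat F\|_{L^1(\mu)}\le C\|S\|_N$. By the upper bound, $\|\hat F\|_{L^1(\mu)}$ stays away from zero, so $\|S\|_N\ge\eta/C$. If $E(u)<2u$, take $\chi$ from Proposition~\ref{prop:lower}. By \eqref{eq:normal},
\[
m^{-E(u)/2-\tau}\le\int S\chi\,d\mu+\frac1\eta\int\phi^2S\,T\chi\,d\mu_N\le\|S\|+C\|S\|_N\le C\|S\|+CN^{-A}.
\]
This proves the claim for the DM kernel. For $g$ and the CDM kernel, the same proof applies with $\phi=1$, $F=f$ and with $\phi=(q_0r_0)^{-1/2}$, $F=f_0$. In these cases $F$ has type $(0,0)$, and the last step is not needed.
\end{proof}

\begin{remark}
Since $E(u)\le3+u$, DMKRR is polynomially less accurate than KRR with $g$ whenever $u>3$. If $\gamma\ge1/2$, the two exponents agree for $u\le3$, so this threshold is exact. By \eqref{eq:sqrt}, an $L^2$ error of $m^{-k}$ with $k\ge2$ requires $u\ge(2k-3)^2/8$ for the DM kernel, while any $u>k$ suffices for $g$.
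\end{remark}

\section{Summary}\label{sec5}

For independent uniform samples on a closed connected manifold, with bandwidth and ridge that are powers of $N$ in the stated ranges, we found the exact exponents of the approximation error and the noiseless regression error of the DM kernel. Sampling fluctuations in the normalization keep functions of bounded DM norm at distance at least $(N\epsilon^{d/2})^{-5-o(1)}$ from each fixed nonzero element of a heat kernel RKHS. The continuous DM kernel has no such limit, so an analysis of the population kernel cannot detect it.

Our results do not cover fixed bandwidths, interpolation with $\eta=0$, or deterministic designs such as the equispaced circle experiment of \cite{harlim2026}. They also do not address the advantage of the DM kernel reported there on manifolds with boundary. Independent centered label noise adds a variance term to the expected squared error, and this term can exceed the errors found here.

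\appendix

\section{Kernel asymptotics}\label{app:A}

We first recall the expansion of $T$, whose leading terms are computed in \cite{coifman2006}. Up to an exponentially small error,
\[
Tv(x)=c_\epsilon h^d\int_{T_x\M}e^{-|t|^2/4}\,e^{-|\Psi_x(ht)/h|^2/4}\,v\big(x+ht+\Psi_x(ht)\big)\,J_x(ht)\,dt,
\]
where $J_x$ is the density of $\mu$ in the chart times a smooth cutoff. The integrand is smooth in $(x,h)$, including at $h=0$. Each of its derivatives is bounded by a polynomial in $t$ times $e^{-|t|^2/4}$. It is invariant under $(h,t)\mapsto(-h,-t)$, so Taylor's formula expands the integral in powers of $\epsilon$. Taking $v=1$ and integrating in $x$ shows that $c_\epsilon h^d=c+O(\epsilon)$ has such an expansion too, with $c>0$. This gives the expansion used in Section~\ref{sec2}.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
The functions $\delta,\rho_0,\rho_1$ are integrals against $dW(y)$ of the kernels
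\[
\frac{g(x,y)}{q_0(x)},\qquad g(x,y)\Big[\frac1{q_0(x)}-\frac1{q_0(y)r_0(x)}\Big],\qquad\frac1{r_0(x)}\int\frac{g(x,p)g(p,y)}{q_0(p)^2}\,d\mu(p).
\]
For $|x-y|\ge hL$, these kernels and those in \eqref{eq:ext} are negligible. Otherwise, write $x=y+ht+\Psi_y(ht)$. Then $|t|\le L$, and $t$ is the tangential projection of $(x-y)/h$. Taylor's formula expands any bounded smooth family of functions of $x$ in powers of $h$, with coefficients polynomial in $t$ and a negligible remainder. This proves the claim for $\delta$.

For $\rho_0$, write $1/q_0=1+\epsilon^\iota v$, where $v=-\omega_\iota+O(\epsilon)$ in $C^\infty$. Then $r_0-1=\epsilon^\iota(Tv-q_0v)=O(\epsilon^{\iota+1})$ in $C^\infty$. So the expansion of the bracket starts with $-h^{2\iota+1}\nabla\omega_\iota(y)\cdot t$. If $\iota=\infty$, the bracket is negligible.

For $\rho_1$, we use the identity
\[
g(x,p)g(p,y)=c_\epsilon^2\,e^{-|x-y|^2/8\epsilon}\,e^{-|p-(x+y)/2|^2/2\epsilon}.
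\]
Up to a negligible error, only points $p=y+hs+\Psi_y(hs)$ with $|s|\le2L$ contribute. For these,
\[
\epsilon^{-1}\big|p-\tfrac12(x+y)\big|^2=|s-t/2|^2+h^{-2}\big|\Psi_y(hs)-\tfrac12\Psi_y(ht)\big|^2 .
\]
The last term is $O(h^2L^4)$. Expand its exponential, the density of $\mu$, and $q_0^{-2}$ in powers of $h$, with coefficients polynomial in $(s,t)$. Integrating against $e^{-|s-t/2|^2/2}\,ds$ leaves polynomials in $t$. The leading one is a positive constant.
\end{proof}

\section{Mathematical proofs}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:types}}\label{app:types}

Extend a bounded smooth family to $\BR^n$ with a fixed compact support, and restrict its Fourier transform to $|\xi|\le1/h$. The error is negligible. The resulting entire function is bounded by $Ce^{|\im z|/h}\le C_\tau e^{\tau|\im z|^2/4\epsilon}$. This gives type $(0,0)$.

For the random functions, fix $0<\tau<1/8$. Multiply \eqref{eq:ext} by $\theta^{-1}e^{-(w+\tau/2)|\im z|^2/4\epsilon}$, and call the result $I(z)$. It is the integral against $W$ of a function bounded by $Ch^{-d}e^{-w|\re z-y|^2/8\epsilon}$. Both the supremum and the second moment of this function are $O(h^{-d})$. Bernstein's inequality gives
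\[
\mathbb P\big(|I(z)|>m^{-1/2+\tau/2}\big)\le2\exp(-m^{\tau}/C).
\]
On the set where $|\im z|\le hL$ and $\operatorname{dist}(\re z,\M)\le1$, the Lipschitz constant of $I$ is $N^{O(1)}$. A net of polynomial size therefore makes the bound uniform there, up to a factor two. If $\operatorname{dist}(\re z,\M)>1$, then $I(z)$ is exponentially small. If $|\im z|>hL$, the unused factor $e^{\tau|\im z|^2/8\epsilon}$ exceeds every power of $N$. This proves the types of $\delta,\rho_0,\rho_1$, with failure probability $O(N^{-A})$ for every $A$. The same argument for $GW$ shows that $G\mu_N\le C$ on $\BR^n$ with such a probability.

We turn to $\rho_2$, where the factor $1/r_0$ has type $(0,0)$. On the events above,
\[
|G(\delta^2\mu_N/q)(z)|\le C\|\delta\|_\infty^2\,e^{|\im z|^2/4\epsilon},
\]
which gives type $(2,1)$ for this term. For the other term, fix $z$ and write
\[
e^{-|\im z|^2/4\epsilon}G(\delta W/q_0)(z)=N^{-2}\sum_{i,j}H(x_i,x_j).
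\]
Here $H(y,y')$ is obtained from $e^{-|\im z|^2/4\epsilon}g(z,y)q_0(y)^{-2}g(y,y')$ by centering in both variables. Since $|H(y,y')|\le Ch^{-d}(1+g(\re z,y))$, the diagonal terms contribute $O(1/m)$.

Let $(x_j')$ be an independent copy of the sample. The decoupling inequality of \cite{delapena1995} states that, with a universal constant $C$,
\[
\mathbb P\Big(\Big|\sum_{i\ne j}H(x_i,x_j)\Big|\ge\lambda\Big)\le C\,\mathbb P\Big(C\Big|\sum_{i\ne j}H(x_i,x_j')\Big|\ge\lambda\Big).
\]
After division by $N^2$, restoring the diagonal on the right again costs $O(1/m)$. The full sum is then $e^{-|\im z|^2/4\epsilon}G(\delta'W/q_0)(z)$, where $\delta'$ is computed from the copy. Condition on the copy, use $\|\delta'\|_\infty\le3m^{-1/2+\tau/2}$, and apply Bernstein's inequality as before. This gives the bound $Cm^{-1+\tau}$, with failure probability $O(N^{-A})$ for every $A$. The same net argument extends the estimate to all $z$. Since $\tau$ is arbitrary, this term also has type $(2,1)$. \qed

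\subsection{Proof of Lemma~\ref{lem:clt}}\label{app:clt}

Put $z=X(t-i\beta e_1)$. Points of $\M$ outside the patch $\{y(s):s\in[-2L,2L]^d\}$ are at distance at least $hL/2$ from $\re z$. Their contribution to \eqref{eq:ext} is negligible. On the patch, orthogonality of tangent and normal vectors gives
\[
(z-y(s))^2/\epsilon=(t-s-i\beta e_1)^2+O(h^2L^4).
\]
So the integrand in \eqref{eq:ext} equals
\[
e^{w\beta^2/4+iw\beta t_1/2}\;e^{-w(t-s)^2/4-iw\beta s_1/2}\;\big(P^0_{x_0}(t-s-i\beta e_1)+O(hL^C)\big).
\]
The last factor is $c_V\big(1+O((1+|t-s|)/\beta)\big)$.

Suppose that $|\psi(s)|\le e^{-|s-\re t|^2/C}$. Then $m^{1/2}h^{-d}\int\psi\,dW$ is a sum of independent centered variables of size $O(m^{-1/2})$, with total variance $O(1)$. By Bernstein's inequality, all its moments are bounded. Applying this to the main terms, their gradients and the error terms proves \eqref{eq:clt} and the moment statements.

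The small size of the summands also gives Lindeberg's condition. For real $t,t'$,
\[
\mathbb E\,Z_w(t)\overline{Z_{w'}(t')}=\frac1{\operatorname{Vol}(\M)}\int_{\BR^d}e^{-w|t-s|^2/4-w'|t'-s|^2/4}\,e^{-i(w-w')\beta s_1/2}\,ds+o(1).
\]
The same formula holds for $\mathbb E\,Z_w(t)Z_{w'}(t')$, with $w+w'$ in place of $w-w'$. Since $\beta\to\infty$, the oscillatory integrals tend to zero. Only the covariances with $w=w'$ remain, and they have the stated form. The multivariate central limit theorem completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

Let $\varrho=hm^{-1/(2d)}$, and partition $\M$ into the Voronoi cells $Q$ of a maximal $\varrho$-separated set. Each cell has $N\mu(Q)\asymp m^{1/2}$. By Chernoff's bound, w.h.p.\ $\mu_N(Q)/\mu(Q)\in[\frac12,2]$ for all cells. On this event,
\[
\|v\|\le\sqrt2\,\|v\|_N+\Omega,\qquad\|v\|_N\le\sqrt2\,(\|v\|+\Omega),\qquad\text{where }\Omega^2=\sum_Q\mu(Q)(\operatorname{osc}_Qv)^2 .
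\]
The Sobolev inequality on balls of radius $2\varrho$, which have bounded overlap, gives $\Omega\le C\sum_{j=1}^{d+1}\varrho^j\|v\|_{H^j}$. By interpolation, $\|v\|_{H^j}\le C\ell^{-j}(\|v\|+\ell^s\|v\|_{C^s})$ for $j\le s$. Since $\varrho/\ell\to0$, we obtain $\Omega\le o(1)(\|v\|+\ell^s\|v\|_{C^s})$. Both inequalities follow. \qed

\subsection{Proof of Lemma~\ref{lem:tube}}\label{app:tube}

Let $V=G\chi$ and $I=h^{d-n}\|V\|_{L^1(\BR^n)}$, so that $I\asymp\|\Gamma_1*\chi\|_{L^1(\BR^n)}$. Up to a negligible error, only points $y+\nu$ with $y\in\M$, $\nu\perp T_y\M$ and $|\nu|\le hL$ contribute to $I$. At such a point,
\[
V(y+\nu)=e^{-|\nu|^2/4\epsilon}\int e^{\nu\cdot(p-y)/2\epsilon}g(y,p)\,d\chi(p).
\]
Points $p$ with $|p-y|\ge2hL$ contribute negligibly. For the others, write $p=y+ht+\Psi_y(ht)$. Then $\nu\cdot(p-y)/\epsilon=(\nu/h)\cdot\Psi_y(ht)/h=O(hL^3)$. Up to a negligible error, the exponential inside the integral is therefore $1+\sum_{j=1}^Jh^jP_{j,y}(\nu/h,t)$, where the $P_{j,y}$ are polynomials with bounded coefficients.

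A polynomial in $(p-y)/h$ times $g(y,p)$ is a linear combination of the ambient derivatives $(h\partial_x)^\alpha g(x,p)$ at $x=y$. Integrating over $\nu$ and $y$, we get
\[
I\le C\|V\|_{L^1(\mu)}+Ch\sum_{|\alpha|\le J'}\|(h\partial)^\alpha V\|_{L^1(\mu)}+\text{negligible},
\]
with a fixed $J'$. Each cube of side $h$ has $\mu$-measure $O(h^d)$. The Sobolev inequality on these cubes thus gives, for smooth $V'$,
\[
\|V'\|_{L^1(\mu)}\le Ch^{d-n}\sum_{|\alpha|\le n}\|(h\partial)^\alpha V'\|_{L^1(\BR^n)}.
\]
Finally, split $V$ with a smooth Fourier cutoff at $|h\xi|\asymp L$. The high-frequency part and its derivatives are negligible in $L^1$, because of the factor $e^{-|h\xi|^2}$. Hence $\|(h\partial)^\alpha V\|_{L^1(\BR^n)}\le CL^{|\alpha|}\|V\|_{L^1(\BR^n)}$, up to a negligible error. Combining these estimates yields
\[
I\le C\|V\|_{L^1(\mu)}+ChL^{J'+n}I+\text{negligible}.
\]
For large $N$, the middle term is absorbed into the left side. \qed

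\end{document}
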